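# How Much Ignorance Does the Gibbard–Satterthwaite Theorem Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who knows the other votes only as partial orders has a *dominating manipulation* if some false vote never does worse than her true vote and sometimes does better. We ask how many pairwise comparisons must be unknown, wherever they lie, before a non-dictatorial voting rule can exclude such manipulations. For $m\ge4$ alternatives and $n\ge6$ voters, we give the exact answer for unanimous rules. Every unanimous, non-dictatorial rule has a dominating manipulation with at least $m-1$ unknown pairs, and one such rule has none once any $m$ pairs are unknown. An anonymous, Pareto efficient, polynomial-time rule needs only $m+O(\log^2 m)$. For the same $m$ and $n$, and any $k\le\lceil n/2\rceil$, the answer becomes $\Theta(km)$ if an alternative must win whenever fewer than $k$ voters rank something else first. In particular, it is $\Theta(nm)$ for majority consistent rules. For odd $n$, every Condorcet consistent rule has a dominating manipulation with a fraction $1/6-O(1/n)$ of all comparisons unknown.

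## Introduction

The Gibbard–Satterthwaite theorem (Gibbard 1973; Satterthwaite 1975) concerns a voter who knows exactly how everyone else votes. Conitzer, Walsh, and Xia (2011) proposed to escape it by withdrawing some of this knowledge. Their manipulator knows a partial order for each other voter, and lies only if the lie cannot hurt her and may help. They showed that Borda, among other rules, admits no such *dominating manipulation* when she knows nothing. They also showed that a few unknown pairs per vote make it NP-hard to decide whether one exists under several common rules. This leaves a basic question open. How much information must be missing before there is no manipulation to find?

In this paper, we answer this question over all voting rules. Let $h(r)$ be the largest total number of unknown pairs with which some voter has a dominating manipulation under the rule $r$. Thus $r$ is immune whenever more than $h(r)$ pairs are unknown, whichever pairs these are. The Gibbard–Satterthwaite theorem says that $h(r)\ge0$ for every unanimous, non-dictatorial rule with $m\ge 3$ alternatives. For $m\ge4$ and $n\ge6$ voters, and also for $m\ge7$ and $n\ge2$, we prove that
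$$\min\{h(r): r\text{ is unanimous and non-dictatorial}\}=m-1 .$$
The other votes contain $(n-1)\binom m2$ comparisons, yet this threshold does not depend on $n$.

A low threshold has a price: it forces the rule to give power to small minorities. Call a rule *$k$-unanimous* if an alternative wins whenever fewer than $k$ voters rank something else first. Each increase of $k$ by one costs about $m$ further unknown pairs. Table 1 collects our bounds.

| Requirement on a non-dictatorial rule | Every such rule has $h$ at least | Some such rule has $h$ at most |
|---|---|---|
| Unanimous | $m-1$ (Theorem 1) | $m-1$ (Theorem 2) |
| Anonymous, Pareto efficient | $m-1$ (Theorem 1) | $m+O(\log^2m)$ (Theorem 3) |
| $k$-unanimous, $k\le\lceil n/2\rceil$ | $k(m-1)$ (Theorem 1) | $km+O(\min(k,m)^2+\log^2m)$ (Theorem 3) |
| Majority consistent | $\lceil n/2\rceil(m-1)$ (Theorem 1) | $\lceil n/2\rceil m+O(m^2)$ (Theorem 3) |
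| Condorcet consistent, $n$ odd | $\lfloor\frac{n-3}6\rfloor\binom m2$ (Theorem 4) | $(n-1)\binom m2$ (trivial) |
| Anonymous, Pareto efficient, monotonic | $(n-1)(m-3)$ (Theorem 5) | $(n-1)\binom m2$ (trivial) |

*Table 1: Bounds on $h$ for $m\ge7$ and $n\ge2$. The theorems state what holds for smaller $m$.*

Earlier work fixes the form of the missing information. Reijngoud and Endriss (2012) and Endriss et al. (2016) study common rules when a poll reveals the winner, the scores, or the majority graph. Gori (2021) shows that, with three or more alternatives, no anonymous, Pareto efficient rule is immune when the manipulator knows the weighted majority graph.

The closest measure to ours is the *RAT-degree* of Hartman, Segal-Halevi, and Tao (2025). It counts the votes that a manipulator must know, when each vote is either fully known or fully unknown. Yoshimura (2026) bounds it by $\lceil n/2\rceil$ for anonymous, unanimous, monotonic rules that read only first choices. He also gives a three-alternative rule that is immune when one whole vote is hidden. Our main lower bound assumes neither anonymity nor monotonicity, and the rule may read entire rankings. Our unanimous rules need only about a $2/m$ fraction of one vote's worth of comparisons to be unknown, and these may be scattered arbitrarily.

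Because $h$ is a worst case over the location of the unknown pairs, our lower bounds apply when the chair cannot control what leaks. The rules in our upper bounds use a checksum of the votes and are meant to locate the boundary of the impossibility. Checksums are an old device. They appear in the modulo games of implementation theory (Saijo 1988), in the volatile priorities of Hartman et al., and in Yoshimura's rule. The new difficulty is to keep a checksum unpredictable under every pattern of missing comparisons.

## Preliminaries

There are $m\ge3$ alternatives $c_1,\dots,c_m$ and a set $N$ of $n\ge2$ voters, the manipulator included. A *vote* is a linear order on the alternatives. We write $\mathrm{top}(V)$ for the first alternative of a vote $V$, and $\mathrm{Up}(V,a)$ for the set of alternatives that $V$ ranks above $a$. A *voting rule* $r$ assigns one winner to each profile $P=(P_j)_{j\in N}$ of votes. The *dissenters* of $a$ are the voters who do not rank $a$ first. We use the following properties of rules.

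- *$k$-unanimous*, for $1\le k\le\lceil n/2\rceil$: an alternative with fewer than $k$ dissenters wins. The case $k=1$ is *unanimity*, and $k=\lceil n/2\rceil$ is *majority consistency*. Note that $k\le n-1$.
- *Dictatorial*: some voter's top always wins.
- *Anonymous*: permuting the votes never changes the winner.
- *Pareto efficient*: no alternative is ranked above the winner by all voters.
- *Monotonic*: the winner still wins after being moved up in a vote.
- *Condorcet consistent*: an alternative that beats every other by a strict majority wins.

We use the Cauchy–Davenport theorem: for a prime $p$ and nonempty sets $A_1,\dots,A_t\subseteq\mathbb Z_p$, we have $|A_1+\dots+A_t|\ge\min\big(p,\,1+\sum_j(|A_j|-1)\big)$.

## Manipulation with Unknown Pairs

We work in the model of Conitzer, Walsh, and Xia. The *information* of voter $i$ is a tuple $Q=(O_j)_{j\ne i}$ of partial orders. An *extension* of $Q$ completes each $O_j$ to a vote. An *unknown pair* of $O_j$ is a pair of incomparable alternatives, and $u(Q)$ is their number, summed over $j$. We write $(P,V)$ for the profile formed by an extension $P$ and a vote $V$ of voter $i$.

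**Definition 1.** Let $V$ be the true preferences of voter $i$. A vote $U$ *dominates* $V$ at $Q$ if $r(P,U)\succeq_V r(P,V)$ for every extension $P$ of $Q$, strictly for at least one. We let $h(r)$ be the maximum of $u(Q)$ over all $i,Q,V,U$ for which this happens, or $-1$ if it never does.

Two kinds of partial orders recur. A *type* such as $[a\succ b\succ *]$ or $[y\succ *\succ z\succ x]$ fixes the positions of the named alternatives and leaves the rest mutually incomparable. The type $[*]$ allows every vote.

For $a\ne\mathrm{top}(V)$, the partial order $\mathrm{Cut}(V,a)$ breaks $V$ into two chains just above $a$. All pairs with one member in each chain are unknown. If $t=|\mathrm{Up}(V,a)|$, there are $t(m-t)\ge m-1$ such pairs.

**Proposition 1.** *Let $z$ be directly above $a$ in $V$. Every extension $V'\ne V$ of $\mathrm{Cut}(V,a)$ satisfies $\mathrm{Up}(V',a)\subseteq\mathrm{Up}(V,a)\setminus\{z\}$.*

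**Proof.** Since $a$ heads the lower chain, only members of the upper chain can precede it. Since $z$ ends the upper chain, $V$ is the only extension in which $z$ precedes $a$. $\square$

So if $a$ is one swap short of winning, a cut hides many pairs but leaves the winner in doubt in only one extension.

## Manipulation under Unanimous Rules

**Theorem 1.** *Let $r$ be non-dictatorial and $k$-unanimous. If $m\ge7$, then $h(r)\ge k(m-1)$. If $4\le m\le6$ and $n\ge6$, then $h(r)\ge\max(m-1,k-1)$.*

Let $H$ be the claimed bound. Throughout this section we suppose, for a contradiction, that $h(r)<H$. Call $Q$ *large* if $u(Q)\ge H$, so that no vote is dominated at a large $Q$. Let $\gamma=\binom{m-2}2$, the number of unknown pairs in $[a\succ b\succ*]$. We have $\gamma\ge m-1$ when $m\ge7$, and $\gamma\ge1$ when $m\ge4$. In both cases of the theorem, therefore,
$$k(m-1)\ge H\qquad\text{and}\qquad (n-1)\min(m-1,\gamma)\ge H.\tag{1}$$

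As in the classical proofs of Arrow's theorem, we look for decisive coalitions. The usual route to them applies strategyproofness at single profiles, which is unavailable here. The next two lemmas replace it.

**Lemma 1.** *Let $Q$ be large, and suppose that the vote $V_0$ elects $w$ at every extension of $Q$. Then so does every vote that ranks $w$ first. If $V_0$ ranks $w$ last, then so does every vote.*

**Proof.** A counterexample to the first claim would be dominated by $V_0$. A counterexample to the second would dominate $V_0$. $\square$

**Definition 2.** A profile $P'$ *improves $a$ over* $P$ if $\mathrm{Up}(P'_j,a)\subseteq\mathrm{Up}(P_j,a)$ for all $j\in N$. A triple $(P,a,T)$ with $T\subseteq N$ and $|T|\ge k$ is a *corner* if:

1. for each $j\in T$, some alternative $z_j$ is directly above $a$ in $P_j$; and
2. $a$ wins in every profile that improves $a$ over $P$ and in which some $j\in T$ ranks $a$ above $z_j$.

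**Lemma 2.** *Let $(P,a,T)$ be a corner with $w=r(P)\ne a$. Let $S$ be the set of voters who rank $a$ first in $P$, and suppose that*
$$(|T|-1)(m-1)+|S|\gamma\ge H.\tag{2}$$

*(a) The alternative $a$ still loses if the votes of $S$ are replaced by any votes of type $[a\succ*]$.*

*(b) For each $i\in T$ we have $w=z_i$. Moreover, $w$ still wins if $P_i$ is replaced by any vote of type $[w\succ a\succ*]$ and the votes of $S$ by any votes of type $[a\succ w\succ*]$.*

**Proof.** Let a voter $j\in S$ know $\mathrm{Cut}(P_l,a)$ for each $l\in T$, and know the remaining votes exactly. This information is large by (1). By Proposition 1, at every extension other than the one given by $P$, all her votes of type $[a\succ*]$ elect $a$. Hence, at the extension given by $P$, she cannot gain by switching from one vote of this type to another.

It follows that none of these votes elects $a$ there, since it would dominate $P_j$. It also follows that each vote of type $[a\succ w\succ*]$ elects $w$ there, since otherwise $P_j$ would dominate it. After either replacement we again have a corner with the same $T$ and $S$. Treating the voters of $S$ in turn proves (a). It also shows that $w$ wins when all their votes are replaced by any votes of type $[a\succ w\succ*]$.

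Now let $i\in T$ know $\mathrm{Cut}(P_l,a)$ for $l\in T\setminus\{i\}$, the type $[a\succ w\succ*]$ for the voters of $S$, and the remaining votes exactly. This information is large by (2). Call an extension *critical* if it agrees with $P$ on $T\setminus\{i\}$. We know three things:

- At critical extensions, $P_i$ elects $w$.
- At all other extensions, every vote $V$ with $\mathrm{Up}(V,a)\subseteq\mathrm{Up}(P_i,a)$ elects $a$.
- A vote that ranks $a$ first elects $a$ at every extension.

If $P_i$ ranked $a$ above $w$, a vote with $a$ first would dominate it. So $w\in\mathrm{Up}(P_i,a)$.

Let $V$ have type $[w\succ a\succ*]$. Both $V$ and $P_i$ elect $a$ at non-critical extensions, and $P_i$ elects $\mathrm{top}(V)$ at critical ones. Since $P_i$ does not dominate $V$, the vote $V$ also elects $w$ at every critical extension. The resulting profiles improve $a$ over $P$, and $a$ loses in them. So $V$ must rank $z_i$ above $a$, which means that $z_i=w$. $\square$

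Call a set of voters *decisive for $b$* if $b$ wins whenever they all rank $b$ first. Supersets of such a set are also decisive for $b$. By unanimity, the empty set is not.

**Lemma 3.** *If $a$ loses in a profile, then for some $b\ne a$, the set of voters who rank $b$ above $a$ in that profile is decisive for $b$.*

**Proof.** Among the profiles that improve $a$ over the given one and in which $a$ loses, choose $P$ to minimize $\sum_j|\mathrm{Up}(P_j,a)|$. It suffices to prove the claim for $P$. Let $T$ be the set of dissenters of $a$, let $S=N\setminus T$, and let $b=r(P)$. Then $|T|\ge k$ by $k$-unanimity, and $(P,a,T)$ is a corner by minimality. Condition (2) follows from (1).

By Lemma 2(b), each $i\in T$ ranks $b$ directly above $a$. Moreover, $a$ loses in a profile that improves $a$ over $P$ and in which $i$ ranks only $b$ above $a$. Minimality gives $\mathrm{Up}(P_i,a)=\{b\}$. So $P$ belongs to the class of profiles
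$$T:\ [b\succ a\succ*],\qquad S:\ [a\succ*].$$
Every profile in this class forms a corner with $a$ and $T$. Starting from $P$, we can reach any of them while $a$ keeps losing: change the votes of $T$ one at a time by Lemma 2(b), and then those of $S$ by Lemma 2(a). By Lemma 2(b), $b$ wins throughout the class.

Each of these types has at least $\gamma$ unknown pairs. By (1), any $n-1$ of them form large information, and this remains true when types are relaxed. Each voter of $S$ has a vote of her type that ranks $b$ last. Lemma 1 therefore lets us relax their types to $[*]$, one voter at a time, with $b$ still winning throughout. It then lets us relax the types of $T$ to $[b\succ*]$, one at a time. Hence $T$ is decisive for $b$. $\square$

**Proof of Theorem 1.** Fix $T\subseteq N$ and $a\ne b$. Let $T$ cast votes of type $[b\succ a\succ*]$, and the others votes of type $[a\succ b\succ*]$. At least one of $a,b$ loses. By Lemma 3, either $T$ is decisive for $b$, or $N\setminus T$ is decisive for $a$. These cannot both hold.

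Given $b$ and $b'$, apply this with $a\notin\{b,b'\}$. It shows that $T$ is decisive for $b$ exactly when it is decisive for $b'$, so we simply say *decisive*. Exactly one of $T$ and $N\setminus T$ is decisive, and any two decisive sets intersect. A decisive set has at least $k$ members by $k$-unanimity, and at least two because there is no dictator.

**The profiles.** Let $T_1$ be a decisive set of minimum size, so $|T_1|\le\lceil n/2\rceil$. Pick $i\in T_1$ and put $A=T_1\setminus\{i\}$. As $A$ is not decisive, $N\setminus A$ contains a minimal decisive set $T_2$, and necessarily $T_1\cap T_2=\{i\}$. Put $B=T_2\setminus\{i\}$ and $R=N\setminus(T_1\cup T_2)$. Both $A$ and $B$ are nonempty. For distinct alternatives $x,y,z$, let $P$ be any profile in the class
$$i:[z\succ x\succ y\succ*],\quad A:[y\succ*\succ z\succ x],\quad B:[x\succ y\succ*],\quad R:[y\succ x\succ*].$$

**The winner is $x$.** The voters who rank $z$ above $x$ form the minimal decisive set $T_1$. Those who rank any other given alternative above $x$ lie in $N\setminus T_2$, which is not decisive. By Lemma 3, $(P,x,T_1)$ is a corner. Similarly, the voters who rank $x$ above $y$ form $T_2$, and only $i$ ranks anything else above $y$. So $(P,y,T_2)$ is a corner.

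In both corners $|T|\ge\max(2,k)$ and $S\neq\emptyset$, which gives (2) in both cases of the theorem. By Lemma 2(b), $r(P)$ lies in both $\{x,z\}$ and $\{y,x\}$. So $x$ wins throughout the class.

**The contradiction.** For any voter of $A$, the types of the other voters form large information. If $m\ge7$, this is because each type has at least $\binom{m-3}2\ge m-1$ unknown pairs. Otherwise, $B\cup R$ has at least $\lfloor n/2\rfloor\ge\max(3,k-1)$ voters with $\gamma$ unknown pairs each, and $3\gamma\ge m-1$.

The voters of $A$ rank $x$ last. By Lemma 1, we can relax their types to $[*]$ one at a time, with $x$ still winning throughout. In particular, $x$ wins when they all rank $z$ first. But then the whole decisive set $T_1$ ranks $z$ first. $\square$

## Immunity with Few Unknown Pairs

We now show that one more unknown pair defeats the theorem when $k=1$. If $t$ is a maximal element of a partial order, *forcing* $t$ means placing it above all other alternatives. This resolves exactly the unknown pairs that contain $t$, of which there are at most $m-1$.

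**Theorem 2.** *For all $m\ge3$ and $n\ge2$, some Pareto efficient (hence unanimous), non-dictatorial rule has $h(r)\le m-1$.*

**Proof.** Count the inversions of all votes relative to $c_1\succ\dots\succ c_m$. Elect the top of voter 1 if the total is even, and the top of voter 2 if it is odd. The winner is somebody's top, so the rule is Pareto efficient. Swapping the last two alternatives of a vote changes the parity but no top, so there is no dictator.

Suppose that $U$ dominates $V$ for voter $i$ at $Q$, where $u(Q)\ge m$, and that $U$ is strictly better at the extension $P$. A *flip* of an extension is another extension with the opposite parity and the same tops for the voters in $\{1,2\}\setminus\{i\}$. If an unknown pair remains after these tops are forced, then a flip exists. Indeed, by transitivity, some remaining unknown pair is adjacent in the extension, and we can swap it.

**Case 1: $i\in\{1,2\}$.** Only one top is forced, so $P$ has a flip $P'$. The vote $V$ does not elect $x=\mathrm{top}(V)$ at $P$. Hence the other of voters 1 and 2 has a different top, and $V$ elects $x$ at $P'$. Then $U$ must elect $x$ at $P'$ too, so it has the same top and parity as $V$. But then $U$ and $V$ always give the same winner, a contradiction.

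**Case 2: $i\ge3$.** Here $U$ and $V$ have opposite parities. Suppose that an extension gives voters 1 and 2 different tops and has a flip. Then $U$ is strictly worse than $V$ at that extension or at its flip. So no such extension exists.

The tops $a$ of $P_1$ and $b$ of $P_2$ differ, so $P$ has no flip. Every unknown pair of $Q$ is therefore a pair of $O_1$ containing $a$ or a pair of $O_2$ containing $b$. Let there be $d_1$ and $d_2$ of these. As $d_1+d_2\ge m\ge3$ and $d_1,d_2\le m-1$, both are positive, and by symmetry we may assume $d_1\ge2$.

We can then move $a$ to the second or the third position of $P_1$. These two votes have the same top and opposite parities. Voter 2 has two possible tops, and one of them differs from this new top. This gives an extension of the excluded kind. $\square$

**Corollary 1.** *If $m\ge4$ and $n\ge6$, or if $m\ge7$ and $n\ge 2$, the minimum of $h(r)$ over all unanimous, non-dictatorial rules is exactly $m-1$.*

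The rule above favors two voters. The next theorem treats all voters equally and covers every $k$.

**Theorem 3.** *For all $m\ge3$, $n\ge2$ and $1\le k\le\lceil n/2\rceil$, there is an anonymous, Pareto efficient, $k$-unanimous rule, computable in polynomial time, with*
$$h(r)\le km+O\big(\min(k,m)^2+\log^2m\big).$$

We first construct a checksum. Let $p\ge5$ be prime, and identify each alternative with its index. A sequence $(v_1,v_2,\dots)$ has a *descent* at $j$ if $v_j>v_{j+1}$. Let $\omega_j=j$ if $p\nmid j$, and $\omega_j=2$ if $p\mid j$. For a vote $V$, read from top to bottom, define
$$\varphi(V)=\sum_{\text{descents }j\text{ of }V}\omega_j\pmod p.$$
For a tuple of votes, $\varphi$ is the sum of their values. This is a modified major index. The calculation for slides below is the known insertion lemma for that statistic (see Haglund, Loehr, and Remmel 2005).

**Lemma 4.** *If $u(Q)\ge450p^2$, then $\varphi$ takes at least $p-2$ values on the extensions of $Q$.*

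**Proof.** **Swaps.** A swap of positions $j$ and $j+1$ that creates a descent at $j$ can only destroy descents at $j-1$ and $j+1$. So any adjacent swap changes $\varphi$ by $\pm(\omega_j-\epsilon\omega_{j-1}-\epsilon'\omega_{j+1})$ with $\epsilon,\epsilon'\in\{0,1\}$. Modulo $p$, this is one of $\pm1,\pm2,\pm3$, or it is $\pm j$ with $p\nmid j$. It is never zero. For $j=1$ it is $\pm1$.

**Slides.** A *stretch* is a set of positions $\{qp+2,\dots,qp+p-1\}$ with $q\ge0$. Fix an order $v_1,\dots,v_{m-1}$ of the alternatives other than $c$. We claim that inserting $c$ at different positions of one stretch gives different values of $\varphi$. These votes have the same descents at multiples of $p$, so it suffices to compare the sums of their descent positions.

Inserting $c$ after $v_t$ increases the number of descents by some $e_t\in\{0,1\}$. Let $g_t$ be the number of descents of $(c,v_{t+1},\dots,v_{m-1})$. Every descent after position $t$ moves one place to the right, and so the sum of the descent positions increases by $g_t+e_tt$. We also have $g_t=g_{t-1}-(1-e_t)$.

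Put $t'=t-qp$, so that $1\le t'\le p-2$. When $t$ increases by one, the integer interval $[g_t,\,g_t+t']$ gains exactly one point, namely $g_t+e_tt'$. These points are distinct and lie in an interval of fewer than $p$ integers. This proves the claim.

Now let $c$ range over $d+1\ge2$ consecutive positions. If they contain a full stretch, we obtain $p-2$ values. Otherwise they meet at most two stretches, and at most two of them lie in no stretch. We then obtain at least $\max(2,(d-1)/2)\ge1+d/5$ values. In either case there are at least $1+\min(p-3,d/5)$.

**Independent slides.** Fix an extension of $Q$. The *window* of an unknown pair is the interval of positions from one member to the other, inclusive. Let $\nu$ be the number of positions covered by windows, summed over all votes. Then $u(Q)\le\nu^2/2$, so $\nu\ge30p$.

In each vote, repeatedly select a longest remaining window and discard the windows that overlap it or are adjacent to it. Selecting a window of $b$ positions discards only windows inside an interval of $3b$ positions. So the selected windows contain at least $\nu/3$ positions in total.

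Consider a selected window of $b$ positions. Its two ends are incomparable, so each alternative between them is incomparable to at least one end. Hence some end $c$ is incomparable to $d\ge b/2$ alternatives in the window. Reorder the rest of the window into three groups, keeping the current order within each: those known to be above $c$, those incomparable to $c$, and those known to be below $c$. Now $c$ can take any of $d+1$ consecutive positions, and each choice gives an extension.

Selected windows are never adjacent, so their choices contribute additively to $\varphi$. By Cauchy–Davenport, $\varphi$ takes at least $\min(p-2,\,1+\nu/30)=p-2$ values. $\square$

Next we build tables that turn the checksum into a choice. Let $K=\min(k+1,m)$ and $\ell=\lceil\log_2m\rceil$. Fix a prime $p$ between $C(K+\ell)$ and $2C(K+\ell)$, where $C$ is a sufficiently large absolute constant.

**Lemma 5.** *In time polynomial in $m$, one can construct functions $W_\tau:\mathbb Z_p\to\{1,\dots,\max(K,3)\}$, one for each $\tau\in\mathbb F_2^\ell$, such that:*

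*(i) each $W_\tau$ takes each of the values $1,\dots,K$ at least three times;*

*(ii) if $\tau\ne\tau'$ or $\delta\ne0$, and $\alpha,\beta\in\{1,2,3\}$, then at least three $s\in\mathbb Z_p$ satisfy $W_\tau(s)=\alpha$ and $W_{\tau'}(s+\delta)=\beta$.*

**Proof.** Reserve $3K$ entries of each table to satisfy (i). Fill the other entries independently and uniformly from $\{1,2,3\}$.

For each $(\tau,\tau',\delta)$ as in (ii), choose $(p-1)/2$ values of $s$ whose pairs of entries are disjoint. When $\tau=\tau'$, take $s=0,2\delta,\dots,(p-3)\delta$. At most $6K$ pairs contain a reserved entry. Divide the rest into three groups, each of size at least $p/7$. A given group misses a given $(\alpha,\beta)$ with probability at most $(8/9)^{p/7}$. The expected total number of misses is at most $27\cdot4^\ell p\,(8/9)^{p/7}$, which is below 1 for large $C$.

There are polynomially many such events, and their conditional probabilities are products over disjoint pairs. The method of conditional expectations therefore finds tables with no miss. $\square$

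**Proof of Theorem 3.** **The rule.** Give the alternatives distinct codes in $\mathbb F_2^\ell$. For a tuple of votes, let $\tau$ be the sum of the codes of their tops. Call a profile *contested* if every alternative has at least $k$ dissenters.

If $P$ is not contested, elect the unique alternative with fewer than $k$ dissenters. Otherwise, list the distinct tops of $P$ as $f_1<\dots<f_t$, and elect
$$f_{\min(\alpha,t)},\qquad\text{where }\alpha=W_{\tau(P)}(\varphi(P)).$$
This rule is anonymous and $k$-unanimous, runs in polynomial time, and always elects somebody's top.

Suppose that $U$ dominates $V$ for voter $i$ at $Q$, and is strictly better at the extension $P$. Let $x=\mathrm{top}(V)$, $y=\mathrm{top}(U)$ and $\delta=\varphi(U)-\varphi(V)$. Then $x\ne y$ or $\delta\ne0$, since otherwise the two votes always give the same winner. Also, $(P,V)$ is contested. If it were not, its winner, which is not $x$, would still have fewer than $k$ dissenters in $(P,U)$.

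**Two impossible situations.** Let $F$ be a set of extensions of $Q$ on which $\tau$ is constant and $\varphi$ takes at least $p-2$ values. We claim that neither of the following can hold.

(I) For all $P'\in F$, both $(P',V)$ and $(P',U)$ are contested, and the two smallest distinct tops of $P'$ are the same pair $a,b$.

(II) Each voter $j\neq i$ has the same top throughout $F$, and $(P',V)$ is contested for $P'\in F$.

In (I), name the pair so that $a\succ_Vb$. The place $\alpha$ of $a$ in the list of tops of $(P',V)$ is constant on $F$ and at most 3. The same holds for the place $\beta$ of $b$ in the list of $(P',U)$. Only two checksum values can be missing, so by Lemma 5(ii), some $P'\in F$ elects $a$ under $V$ and $b$ under $U$. This contradicts domination.

In (II), suppose first that $(P',U)$ is contested. By (I), all voters other than $i$ have the same top $v$, and $v\ne x$. Both lists have two entries. By Lemma 5(ii), some $P'\in F$ elects $x$ under $V$ and $v$ under $U$, a contradiction.

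Suppose instead that $(P',U)$ is not contested. Then its winner is $y\ne x$, and $y$ has exactly $k$ dissenters in $(P',V)$. So the list of $(P',V)$ has at most $K$ entries. By Lemma 5(i), some $P'\in F$ elects $x$ under $V$, again a contradiction.

**Few tops are unknown.** Let $M$ be the set of voters $j\ne i$ for whom $O_j$ has more than one maximal element. We claim that
$$|M|<2k+(p-1)(\ell+1).\tag{3}$$
Suppose not. Allow each $j\in M$ two extensions of $O_j$ that differ by a swap of the first two positions. Allow each other voter $j\ne i$ only $P_j$.

Let $a$ be the smallest top of an allowed vote, and freeze one voter at such a vote. Let $b\ne a$ be the smallest other top allowed to any remaining voter, and freeze one such voter at a vote with top $b$. Freeze $k-1$ further pairs of voters of $M$, with different tops within each pair. Every alternative now has at least $k$ frozen dissenters, and $a,b$ are the two smallest tops of every remaining allowed extension.

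At least $(p-1)(\ell+1)$ voters of $M$ are not frozen. Start each at the vote from which her swap adds 1 to $\varphi$. Form $p-1$ disjoint groups of $\ell+1$ of these voters. Within a group, the changes that the swaps make to $\tau$ are linearly dependent. So some nonempty subset of the group can swap together without changing $\tau$. This adds its size to $\varphi$, and the size is nonzero modulo $p$. By Cauchy–Davenport, these $p-1$ independent choices produce every value of $\varphi$. This is situation (I), and (3) follows.

**Counting the unknown pairs.** For $j\neq i$, let $t_j=\mathrm{top}(P_j)$, and let $d_j$ be the number of unknown pairs of $O_j$ that contain $t_j$. Then $d_j=0$ outside $M$, and $1\le d_j\le m-1$ on $M$. Force all the $t_j$. Since (II) is impossible, Lemma 4 gives
$$u(Q)-\sum_{j\in M}d_j<450p^2.\tag{4}$$

For each $j\in M$, fix another maximal element $t'_j$ of $O_j$. Being contested depends only on the tops. Let $J\subseteq M$ be maximal under inclusion such that $(P,V)$ remains contested when each $j\in J$ switches her top to $t'_j$. Forcing the tops that result leaves at least $d_j-1$ unknown pairs for each $j\in J$. As before,
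$$\sum_{j\in J}(d_j-1)<450p^2.\tag{5}$$

We claim that $|M\setminus J|\le k$. Count dissenters after the voters of $J$ have switched, and draw an arc $t_j\to t'_j$ for each $j\in M\setminus J$. By maximality, the head of every arc has exactly $k$ dissenters. There is no directed cycle, because its voters could all switch without changing any count. So if there are any arcs, some head has no outgoing arc. All voters of $M\setminus J$ are among its $k$ dissenters, which proves the claim.

Combining this with (3), (4) and (5),
$$u(Q)<900p^2+|M|+k(m-2)<km+901p^2.$$
Since $p=O(\min(k,m)+\log m)$, the theorem follows. $\square$

The error term in Theorem 3 is always $O(km)$, and an anonymous rule has no dictator. Together with Theorem 1, this gives the following.

**Corollary 2.** *For $m\ge4$, $n\ge6$ and $1\le k\le\lceil n/2\rceil$, the minimum of $h(r)$ over all non-dictatorial, $k$-unanimous rules is $\Theta(km)$. For majority consistent rules it is $\Theta(nm)$.*

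## Manipulation under Condorcet Consistent/Monotonic Rules

Condorcet consistency costs a further factor of order $m$. A Condorcet winner can be created by a swap in the middle of a vote, and a cut there hides at least half of that vote's pairs.

**Theorem 4.** *If $m\ge3$ and $n\ge3$ is odd, every Condorcet consistent rule has $h(r)\ge\lfloor(n-3)/6\rfloor\binom m2$.*

**Proof.** Choose alternatives $x,y,z$. Divide the rest into two ordered blocks $D_1,D_2$ with $|D_1|=\lfloor(m-3)/2\rfloor$. Let $\sigma$ range over the three orders $x\succ y\succ z$, $y\succ z\succ x$ and $z\succ x\succ y$. We build a profile $P$ in two parts.

**First part.** There is one vote $[\sigma\succ D_1\succ D_2]$ for each $\sigma$.

**Second part.** There are $(n-3)/2$ pairs, each consisting of a vote $[D_1\succ\sigma\succ D_2]$ and its reverse. Each $\sigma$ is used in at least $\lfloor(n-3)/6\rfloor$ pairs.

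The pairs cancel. So $x$ beats $y$, $y$ beats $z$, and $z$ beats $x$, each by a margin of one, and all three beat the other alternatives. After a cyclic renaming, we may assume that $r(P)\notin\{y,z\}$.

The manipulator is the voter in the first part with $y\succ z\succ x$. By swapping $y$ and $z$ she makes $z$ the Condorcet winner, and she prefers $z$ to $r(P)$.

At least $2\lfloor(n-3)/6\rfloor$ votes $P_j$ in the second part have the form $[D_1\succ\sigma\succ D_2]$ with $y$ directly above $z$. Let her know only $\mathrm{Cut}(P_j,z)$ for these, and know all other votes exactly. By Proposition 1, at any extension other than the one given by $P$, the alternative $z$ has lost no comparison and has passed $y$ in some vote. There, $z$ is the Condorcet winner whether or not she swaps. So the swap dominates her true vote.

Each cut has $(m^2-1)/4$ unknown pairs if $m$ is odd, and at least $m^2/4-1$ if $m$ is even. Both numbers are at least $\frac12\binom m2$. $\square$

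Finally, for $m\ge4$, an anonymous, Pareto efficient rule must give up monotonicity if its threshold is to be independent of $n$.

**Theorem 5.** *If $m\ge4$ and $n\ge2$, every anonymous, Pareto efficient, monotonic rule has $h(r)\ge(n-1)(m-3)$.*

**Proof.** Consider the profiles in which three given alternatives occupy the first three positions, followed by the rest in a fixed order. On them, $r$ is a unanimous, non-dictatorial rule for three alternatives. By the Gibbard–Satterthwaite theorem, it is manipulable with complete information.

Suppose that an adjacent swap among these three could change the winner only between the two swapped alternatives. By monotonicity, it could then only replace the lowered one by the raised one. Along a shortest sequence of swaps from a true vote to a false one, the winner would never improve. This contradicts manipulability.

So we can name the alternatives $x,y,z$ such that some voter's swap of $y$ and $z$ changes the winner between $x$ and $y$. Let $V_1$ be her vote with $y$ above $z$, and $V_2$ the other. By monotonicity, $V_1$ elects $y$ and $V_2$ elects $x$.

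In every other vote, hide the comparisons between $z$ and the alternatives below it. This hides at least $m-3$ pairs per vote, and every extension arises by moving $z$ down. By monotonicity, $z$ loses at every extension under both $V_1$ and $V_2$. By Pareto efficiency, the winner is therefore $x$ or $y$. Whenever the two votes give different winners, monotonicity implies that $V_1$ elects $y$ and $V_2$ elects $x$.

If $x$ is first in these two votes, then $V_2$ dominates $V_1$. Otherwise $x$ is third, and $V_1$ dominates $V_2$. $\square$

## Future Work

Theorem 1 does not cover three alternatives, and for four to six alternatives its dependence on $k$ is tight only up to a constant factor. We do not know whether an anonymous rule can attain exactly $m-1$, or whether Theorem 4 extends to even $n$. The largest gap concerns anonymous, Pareto efficient, monotonic rules, where the answer lies between the orders $nm$ and $nm^2$. It would also be useful to find the thresholds for manipulating coalitions, and for comparisons that go missing at random.

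## References

Conitzer, V.; Walsh, T.; and Xia, L. 2011. Dominating manipulations in voting with partial information. In *Proc. AAAI*. arXiv:1106.5448.

Endriss, U.; Obraztsova, S.; Polukarov, M.; and Rosenschein, J. S. 2016. Strategic voting with incomplete information. In *Proc. IJCAI*.

Gibbard, A. 1973. Manipulation of voting schemes: A general result. *Econometrica* 41:587–601.

Gori, M. 2021. Manipulation of social choice functions under incomplete information. *Games and Economic Behavior* 129:350–369.

Haglund, J.; Loehr, N.; and Remmel, J. 2005. Statistics on wreath products, perfect matchings, and signed words. *European Journal of Combinatorics* 26:835–868.

Hartman, E.; Segal-Halevi, E.; and Tao, B. 2025. It's not all black and white: Degree of truthfulness for risk-avoiding agents. arXiv:2502.18805.

Reijngoud, A., and Endriss, U. 2012. Voter response to iterated poll information. In *Proc. AAMAS*.

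Saijo, T. 1988. Strategy space reduction in Maskin's theorem: Sufficient conditions for Nash implementation. *Econometrica* 56:693–700.

Satterthwaite, M. 1975. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10:187–217.

Yoshimura, T. 2026. Safe manipulation of tops-only voting rules. arXiv:2611.18282.
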